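# Adaptive direct search can converge to a non-KKT point, however small the exclusion size

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth bound-constrained problem, polling the coordinate directions is enough for mesh-based and sufficient-decrease direct search methods to reach Karush–Kuhn–Tucker (KKT) points. This work shows that Adaptive Direct Search (ADS), which discards poll points that lie close to visited ones, does not inherit this guarantee under the extreme barrier.

Consider ADS without a search step, with a frame size that is halved or doubled, and with any exclusion size that is determined by past outcomes and is asymptotically negligible relative to the frame size. A $C^\infty$ objective on $[0,1]^6$ and one fixed, finite, ordered set of $\ell_\infty$-normalized directions, containing the coordinate directions, are constructed for which the iterates converge to a non-KKT point. The result is sharp in two respects. Such a run does not exist if the directions are rational. With the standard exclusion size, it does not exist if only feasible points are allowed to exclude others.

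**Keywords.** Derivative-free optimization; adaptive direct search; punctured space; bound constraints; counterexample.

**AMS subject classifications.** 90C30, 90C56, 49J52.

## 1 Introduction

Bounds on the variables are the simplest constraints met in blackbox optimization. They lead to the problem

$$\min_{x\in\Omega} f(x), \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is a compact box with nonempty interior and only the values of $f$ are available.

Directional Direct Search (DDS) methods have long been known to produce KKT points of (1.1) when $f$ is continuously differentiable and the coordinate directions are polled. This holds on a mesh [11] and under a sufficient decrease condition [10, 12]. Polling additional directions does not harm the guarantee.

Audet, Denorme, Diouane, Le Digabel and Tribes [4] proposed a third class, ADS. It accepts any decrease and uses no mesh. Instead, it skips every poll point that lies within an exclusion size $\delta^k$ of a visited point. They prove that $\delta^k\to0$, and that the Clarke–Jahn derivative at a refined point is nonnegative along refining directions that are *hypertangent* to $\Omega$ [4, Theorems 4.2 and 4.7]. Directions along a face of a box are not hypertangent, so this analysis leaves the classical guarantee open. One might expect it to hold whenever $\delta^k$ is small enough relative to the frame size $\Delta^k$.

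This work shows that no such smallness condition suffices. The frame size is halved or doubled throughout, and the results are as follows.

- Let $\delta^k=o(\Delta^k)$ be determined by the outcomes of past iterations. There are a $C^\infty$ function on $[0,1]^6$ and a fixed finite set of $\ell_\infty$-normalized directions, containing the coordinate directions, for which ADS with the extreme barrier and no search converges to a non-KKT point. The poll may be complete, or opportunistic in a suitable fixed order (Theorem 4.3).
- The same iterates arise on a smooth unconstrained problem whose objective decreases strictly along a polled direction near the limit (Corollary 4.4).
- Convergence to a non-KKT point is impossible if the fixed directions are rational and there is no search (Theorem 4.5). With the standard exclusion size and any search, it is also impossible if infeasible points exclude nothing (Theorem 4.6).

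The closest earlier work is Audet's collection of examples for pattern search [1], which shows among other things that some parameters must be rational. There, rationality serves to drive the step size to zero. Here the frame size does tend to zero, and the failure comes from unsuccessful iterations that certify too little. Other negative results concern discontinuous objectives [2] and randomized polling [8], and do not involve excluded points. Among the successors of [4], the method of [7] keeps excluding around all visited points. The progressive barrier method of [5] excludes only around successful points, and Theorem 4.6 covers that choice under the extreme barrier.

Section 2 recalls the methods and illustrates the mechanism on a small example. Section 3 builds the instance with fixed directions, Section 4 analyzes it, and Section 5 discusses the scope of the results.

## 2 DDS methods for bound constraints

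The extreme barrier [3] replaces $f$ by the function $f_\Omega$ that equals $f$ on $\Omega$ and $+\infty$ elsewhere. At iteration $k$, a DDS method considers the poll points $p^k+\Delta^kd$, where $p^k$ is the poll center and $d$ ranges over a finite set $\mathbb D^k$. A *refined point* is a limit of poll centers over infinitely many unsuccessful iterations along which $\Delta^k\to0$.

### 2.1 Mesh-based and sufficient-decrease-based direct search

Let $\mathbb D_\oplus=\{\pm e_1,\dots,\pm e_n\}$. A point $\hat x\in\Omega$ is a KKT point of (1.1) exactly when $\nabla f(\hat x)^\top d\ge0$ for every $d\in\mathbb D_\oplus$ that is a feasible direction at $\hat x$. The classical guarantee rests on the following standard observation.

**Lemma 2.1.** *Let $f\in C^1$, $p^k\in\Omega$, and suppose that $p^k\to\hat x$, $\Delta^k\to0$ and $\eta^k\to0$ along an infinite set of indices. If, for these indices,*

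$$f_\Omega(p^k+\Delta^kd)\ge f(p^k)-\eta^k\Delta^k\quad\text{for all } d\in\mathbb D_\oplus, \tag{2.1}$$

*then $\hat x$ is a KKT point of (1.1).*

*Proof.* If $d\in\mathbb D_\oplus$ is feasible at $\hat x$, then $p^k+\Delta^kd\in\Omega$ for large $k$, because $\Omega$ is a box. Dividing (2.1) by $\Delta^k$ and using the mean value theorem gives $\nabla f(\hat x)^\top d\ge0$. ∎

An unsuccessful poll that includes $\mathbb D_\oplus$ gives (2.1) with $\eta^k=0$ in a mesh-based method. With a forcing function $\varrho(t)=o(t)$, it gives (2.1) with $\eta^k=\varrho(\Delta^k)/\Delta^k$.

### 2.2 The ADS framework

Let $\mathcal C^k$ be the set of points, feasible or not, at which $f_\Omega$ was evaluated before iteration $k$, with $\mathcal C^0=\{x^0\}$. The incumbent $x^k$ is a best point of $\mathcal C^k$. The *punctured space* is

$$\mathring{\mathbb R}^n_k=\{x\in\mathbb R^n:\ \|x-y\|_2\ge\delta^k\text{ for all }y\in\mathcal C^k\}.$$

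An iteration of ADS [4, Algorithm 1] has three steps.

1. **Search.** Finitely many points, possibly none, are evaluated. An improving point in $\mathring{\mathbb R}^n_k$ makes the iteration successful, and the poll is skipped. An improving point outside $\mathring{\mathbb R}^n_k$ becomes the poll center $p^k$. Otherwise $p^k=x^k$.
2. **Poll.** Poll points outside $\mathring{\mathbb R}^n_k$ are discarded. The iteration is successful if one of the others improves on $p^k$. An *opportunistic* poll stops at the first such point. A *complete* poll evaluates all the remaining points and keeps the best.
3. **Update.** After a success, $x^{k+1}$ is the improving point and $\Delta^{k+1}=2\Delta^k$. Otherwise $x^{k+1}=p^k$ and $\Delta^{k+1}=\Delta^k/2$.

The factor 2 is the one used in the experiments of [4]. The framework allows the directions to be normalized in any norm. The $\ell_\infty$-norm is used here, as in the instance of [4] that reproduces OrthoMADS. The *standard rule* for the exclusion size is $\delta^k=\min\{\Delta^k,(\Delta^k)^2/\Delta^0\}$. The next definition allows much smaller exclusion sizes.

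**Definition 2.2.** Let $\Delta^0=1$. An exclusion rule is *admissible* if $\delta^k>0$ is determined by the sequence of successes and failures before iteration $k$, and

$$\delta^k\le\omega(\Delta^k)\,\Delta^k$$

for some function $\omega:(0,\infty)\to(0,1]$ with $\omega(s)\to0$ as $s\to0$.

The standard rule is admissible. So is every smaller rule determined by past outcomes, however fast it decays.

### 2.3 Limitations of the punctured space

A visited point can be useless while a poll point next to it is feasible and improving. Such a visited point will be called a *decoy*. Decoys are easy to produce if the directions may change at every iteration. Problem (B) below contains the polynomial that [4] uses to show a sufficient decrease method stalling at a saddle point.

**Proposition 2.3.** *Consider the problems*

$$\text{(A)}\quad\min\ \|x+e_1\|_2^2\ \text{ over }[-1,1]\times[-2,2]\times[-1,0],$$

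$$\text{(B)}\quad\min\ 10^{-2}(x_1+2)x_1^5+x_2^6+10^4x_3^2\ \text{ over }\mathbb R^3.$$

*There is an instance of ADS with the standard rule and no search, polling $\mathbb D_\oplus$ and at most two other directions per iteration, that converges to the origin on both problems.*

*Proof.* Let $\Delta^0=\delta^0=8$, $s_j=2^{1-j}$, $P_j=\frac23(-1)^js_je_2$ and $x^0=P_0$. For $\sigma\in\{1,2,4\}$, set

$$Y_{j+1,\sigma}=P_{j+1}-\sigma s_{j+1}e_1+\tfrac1{64}s_j^2e_3 .$$

The poll around $P_j$ begins with $Y_{j+1,4}$ when $\Delta^k=2s_j$, and with $Y_{j+1,1}$ and $Y_{j+1,2}$ when $\Delta^k=s_j$. These points are at $\ell_\infty$-distance $\Delta^k$ from $P_j$. We show by induction that the polls around $P_j$ fail for $\Delta^k=4s_j$ and $2s_j$, and succeed at $P_{j+1}$ for $\Delta^k=s_j$.

Apart from $Y_{j+1,4}$, every point visited before the poll with $\Delta^k=s_j$ has its second coordinate in $(P_j)_2+2s_j\mathbb Z$. Such points are at distance at least $s_j$ from $P_{j+1}$ and from the $Y_{j+1,\sigma}$. The point $Y_{j+1,4}$ is at distance at least $s_j$ from the other three. Since $\delta^k\le s_j^2/2\le s_j$ when $\Delta^k\le2s_j$, none of these four points is discarded.

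The decoys are infeasible in (A). In (B), their values are at least $2.44s_j^4-0.64s_j^5>s_j^4>f(P_j)$, so they are not accepted.

The direction $-e_1$ gives no improvement at $P_0$, where $\Delta^k\ge2$. For $j\ge1$, the poll point $P_j-\sigma s_je_1$ is at distance $s_j^2/16<\delta^k$ from $Y_{j,\sigma}$ and is discarded. The directions $e_1$ and $\pm e_3$ never improve. One of $\pm e_2$ improves exactly when $\Delta^k=s_j$, and it leads to $P_{j+1}$. ∎

The origin is not a KKT point of (A). In (B), every short step along $-e_1$ near the origin is improving, so the origin cannot be a refined point of a mesh-based method that polls $-e_1$.

The extra directions in this example are adjusted with increasing precision. The rest of the paper shows that the failure persists when one finite set of directions is used forever.

## 3 An instance of ADS with fixed directions

In the construction, all incumbents satisfy $x_1=0$ and the hidden descent direction is $e_1$. A decoy must miss a face of $[0,1]^6$ by a tiny nonzero amount. With fixed directions, such amounts are obtained from long sums of steps. About half of the iterations along these sums are unsuccessful, and each of them needs a decoy of its own.

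The variables $x_2,x_3,x_4$ resolve this circularity by exchanging three roles. One is zero, so that a decoy can lie just beyond its bound. One is slightly less than a full step, so that decoys for later incumbents can be generated. The third is free to move. The variable $x_5$ normalizes the steps, and $x_6$ keeps unrelated poll points apart.

Fix an admissible rule. After enlarging $\omega$, assume that it is nondecreasing and that $\omega(s)\ge s$ for $s\le1$. From now on $s_j=2^{-j}$, and $\{\cdot\}$ applied to a number denotes its fractional part.

### 3.1 The constants and the schedule

Choose a set $\Lambda\subset(\frac34,1)$ of $10^{23}$ numbers such that $\Lambda\cup\{1\}$ is linearly independent over $\mathbb Q$. Define

$$M=\{0,1,-1\}\cup\{\rho\lambda''-\lambda':\ \rho\in\{1,\tfrac12,\tfrac14\},\ \lambda',\lambda''\in\Lambda,\ \lambda'\ne\lambda''\},$$

$$W=\{2^m(\lambda+2^{m'}\mu):\ m,m'\in\mathbb Z_{\ge0},\ \lambda\in\Lambda,\ \mu\in M\}.$$

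The numbers $\lambda+2^{m'}\mu$ are nonzero by independence, and a bounded interval contains only finitely many of them. Hence $0\notin W$, and $W$ has finitely many points in each bounded interval. There is therefore $\gamma\in(0,1]$ such that

$$|w-\lambda|\ge\gamma\quad\text{for all } w\in W,\ \lambda\in\Lambda\text{ with }w\ne\lambda. \tag{3.1}$$

Fix $j_0\ge2$ with $\omega(s_{j_0})\le\gamma/4$.

The successive incumbents will be points $P_0,P_1,\dots$, whose indices are called *nodes*. The nodes are grouped into consecutive finite *phases* $j_0,j_0+1,\dots$, and $j(t)$ denotes the phase of node $t$. The intended *schedule* is as follows: the polls around $P_t$ fail until the frame size equals $s_{j(t)}$, and the poll with that frame size succeeds at $P_{t+1}$.

The frame sizes scheduled at node $0$ are $1,\frac12,\dots,s_{j_0}$. Those scheduled at a node $t\ge1$ are of the form $\sigma s_{j(t)}$ with $\sigma\in\{1,2,4\}$.

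Let $\underline\delta_j>0$ be the least exclusion size that the rule assigns, under this schedule, up to the end of phase $j$. It is nonincreasing in $j$ and depends only on the numbers of nodes in phases $j_0,\dots,j$.

### 3.2 The ladders

The values of $x_2,x_3,x_4$ in each phase are taken, up to scaling, from a finite list.

**Definition 3.1.** A *ladder* is a finite sequence of numbers in $[0,1)$, called *rungs* and distinguished by their positions. One rung, the *base*, equals $0$. The last rung, the *top*, is not the base.

The vertices of the *graph* of a ladder are the triples of rungs in which one entry is the base and another entry is the base or the top. Two vertices are adjacent if one is obtained from the other by moving one entry to a consecutive rung.

The graph is connected: first move the unrestricted entry to the base, then move the top entry, if there is one. Its degrees are at most 6.

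Start at the triple of bases, traverse each edge of a spanning tree twice, and omit the final return. The resulting *tour* has even length and lists each vertex between one and six times. Its length depends only on the number of rungs. Phase $j$ will have one node for each entry of the tour of a ladder $H_j$.

The next lemma provides the ladders. Its use of two interlaced lacunary series follows the idea of Khintchine's construction of singular pairs [9].

**Lemma 3.2.** *There are a symmetric set $E\subset[-1,1]$ of at most 162 numbers, containing $0$, $\frac14$ and $1$, and ladders $H_j$, $j\ge j_0$, with rungs colored in three colors, such that:*

*(a) consecutive rungs of $H_j$ differ by an element of $E$;*

*(b) for each rung $u$ of $H_{j+2}$, some rung $v$ of $H_j$ satisfies $u/4-v\in E$;*

*(c) distinct rungs $u,v$ of $H_j$ of the same color satisfy $\operatorname{dist}(u-v,\mathbb Z)\ge\omega(s_j)$;*

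*(d) the top of $H_j$ is $1-\varepsilon_j$, with $0<\varepsilon_j<\underline\delta_{j+2}/2$.*

*Proof.* Powers of two $q_0<q_1<\cdots$ and integers $j_0<j_1<\cdots$ are chosen recursively, starting with $q_0=2$ and $q_1=4$. Given $q_{\ell+1}$ and $j_\ell$, choose $j_{\ell+1}$ so large that

$$j_{\ell+1}-q_{\ell+1}\ge j_\ell+2\qquad\text{and}\qquad\omega(s_{j_{\ell+1}-q_{\ell+1}})\le\frac1{2q_{\ell+1}}. \tag{3.2}$$

For $j_\ell\le j<j_{\ell+1}$, the ladder $H_j$ will have $q_\ell+1+N_j$ rungs, where

$$N_j=\max\{0,\ q_{\ell+1}-(j_{\ell+1}-j)\}<q_{\ell+1}.$$

The first condition in (3.2), applied at the next stage, forces $N_j=0$ for $j=j_{\ell+1}$ and $j=j_{\ell+1}+1$. The lengths of all ladders up to phase $j_{\ell+1}+1$ are therefore already known, and so is $\underline\delta_{j_{\ell+1}+1}$. Choose a power of two $q_{\ell+2}>q_{\ell+1}$ with

$$q_{\ell+2}\ge4q_\ell^2\qquad\text{and}\qquad4q_\ell/q_{\ell+2}<\underline\delta_{j_{\ell+1}+1}. \tag{3.3}$$

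This completes the recursion.

Set $\alpha_\ell=-\sum_{i\equiv\ell\ (\mathrm{mod}\ 2)}1/q_i$, where the sum runs over all $i\ge0$ of the same parity as $\ell$. This defines only two numbers, $\alpha_0$ and $\alpha_1$. One has $\alpha_\ell=a_\ell/q_\ell-\beta_\ell$, with $a_\ell$ an odd integer and $0<\beta_\ell\le2/q_{\ell+2}$. By (3.3),

$$\operatorname{dist}(i\alpha_\ell,\mathbb Z)\ge\frac1{q_\ell}-\frac{2q_\ell}{q_{\ell+2}}\ge\frac1{2q_\ell}\qquad\text{for }0<i<q_\ell. \tag{3.4}$$

For $j_\ell\le j<j_{\ell+1}$, let

$$H_j=\big(\{N_j\alpha_{\ell+1}\},\dots,\{\alpha_{\ell+1}\},\ 0,\ \{\alpha_\ell\},\dots,\{q_\ell\alpha_\ell\}\big),$$

and let

$$E=[-1,1]\cap\{(i\alpha+m)/4:\ \alpha\in\{\alpha_0,\alpha_1\},\ i,m\in\mathbb Z,\ |i|\le4\}.$$

Then $|E|\le2\cdot9\cdot9=162$, and (a) holds.

For each $\alpha\in\{\alpha_0,\alpha_1\}$, the largest multiplier of $\alpha$ listed in $H_j$ increases by at most one from a phase to the next. Thus, if $u=\{i\alpha\}$ is listed in $H_{j+2}$, then $v=\{\lfloor i/4\rfloor\alpha\}$ is listed in $H_j$. The difference $u/4-v$ lies in $(-1,1)$ and equals $((i\bmod4)\alpha+m)/4$ for some integer $m$. This proves (b).

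Give one color to the rungs before the base, a second to the top, and a third to the others. The choice of $j_0$ and (3.2) give $\omega(s_j)\le1/(2q_\ell)$. They also give $\omega(s_j)\le1/(2q_{\ell+1})$ whenever $N_j>0$. Hence (c) follows from (3.4).

Finally, $\varepsilon_j=q_\ell\beta_\ell\le2q_\ell/q_{\ell+2}$. Since $j+2\le j_{\ell+1}+1$, (3.3) gives (d). ∎

### 3.3 The incumbents, decoys and poll directions

Concatenate the tours of $H_{j_0},H_{j_0+1},\dots$, and let $u(t)\in[0,1)^3$ be the triple at node $t$. Let $z(t)=t\bmod2$. The first node of each phase has $u(t)=0$ and $z(t)=0$. For $t\ge1$, set

$$m(t)=u(t)-u(t-1).$$

Lemma 3.2(a) gives $m(t)\in E^3$. This remains true at a change of phase, because each tour ends next to the triple of bases.

Each node $t$ of phase $j\ge j_0+2$ receives a *parent* $\pi(t)$ in phase $j-2$, whose poll will generate the decoys for $t$. Name the three positions $a,b,c$ so that $u_a(t)$ is the base and $u_b(t)$ is the base or the top. By Lemma 3.2(b), choose a rung $v$ of $H_{j-2}$ with $u_c(t)/4-v\in E$. Let $\pi(t)$ be a node of phase $j-2$ whose entries in positions $a,b,c$ are the top, the base and $v$. Define $o(t)\in E^3$ by

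$$o_a(t)=-1,\qquad o_b(t)=\begin{cases}0&\text{if }u_b(t)\text{ is the base},\\ \frac14&\text{if }u_b(t)\text{ is the top},\end{cases}\qquad o_c(t)=\frac{u_c(t)}4-v .$$

The *type* of node $t$ consists of $j(t)\bmod3$, the bit $z(t)$, the colors of its three rungs, and the number of occurrences of its vertex in the current tour up to and including $t$. There are at most 972 types. Two distinct nodes with the same phase and type have different vertices. Lemma 3.2(c) then gives

$$\max_{1\le a\le3}\operatorname{dist}\big(u_a(r)-u_a(t),\mathbb Z\big)\ge\omega(s_j)\quad\text{if } r\ne t\text{ have the same type and the same phase } j. \tag{3.5}$$

The *label* of node $t$ consists of the types of $t$, $t-1$ and $\pi(t)$, together with $m(t)$ and $o(t)$. Undefined items are left blank. There are at most $973^3(162^3+1)^2<10^{23}$ labels. Assign distinct elements of $\Lambda$ to distinct labels, and let $\lambda(t)$ be the element assigned to the label of $t$.

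With $j=j(t)$, the incumbents and the decoys are

$$P_t=s_j\big(0,\ u(t),\ z(t),\ \lambda(t)\big)\in[0,1]^6,$$

$$Y_{t,\sigma}=\big(\sigma s_j,\ s_{j-2}[u(\pi(t))+o(t)],\ s_jz(t),\ s_j\lambda(t)\big),\qquad\sigma\in\{1,2,4\},\ j\ge j_0+2 .$$

The vector $Y_{t,\sigma}-(P_t+\sigma s_je_1)$ has the entry $-s_{j-2}\varepsilon_{j-2}$ in position $a$ of the triple, and the entry $0$ or $s_j\varepsilon_j$ in position $b$. Its other entries vanish. By Lemma 3.2(d),

$$\|Y_{t,\sigma}-(P_t+\sigma s_je_1)\|_2\le\varepsilon_{j-2}+\varepsilon_j<\underline\delta_j . \tag{3.6}$$

The *step directions* are, for $t\ge1$ and with $\rho=2^{j(t-1)-j(t)}\in\{1,\frac12\}$,

$$d(t)=\frac{P_t-P_{t-1}}{s_{j(t-1)}}=\big(0,\ m(t),\ z(t)-z(t-1),\ \rho\lambda(t)-\lambda(t-1)\big).$$

The *decoy directions* are

$$d(t,\sigma)=\frac{Y_{t,\sigma}-P_{\pi(t)}}{s_{j-2}}=\Big(\frac\sigma4,\ o(t),\ \frac{z(t)}4-z(\pi(t)),\ \frac{\lambda(t)}4-\lambda(\pi(t))\Big).$$

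Let $\mathbb D$ consist of $\mathbb D_\oplus$, the decoy directions and the step directions, in this order. All entries belong to a finite set, so $\mathbb D$ is finite. Every element has $\ell_\infty$-norm 1. The type of $t$ differs from those of $t-1$ and $\pi(t)$, so the last component of every element of $\mathbb D$ belongs to $M$.

## 4 Theoretical analysis

This section first verifies that ADS follows the schedule on a suitable objective. It then identifies two conditions under which the KKT guarantee is recovered.

### 4.1 Convergence to a non-KKT point

Every direction of $\mathbb D$ is offered at every node, so many unintended points are visited. The main task is to show that none of them excludes a future incumbent or a decoy.

A *probe* of node $r$ is a point $P_r+\nu s_{j(r)}d$ with $\nu\in\{1,2,4,\dots\}$ and $d\in\mathbb D\cup\{0\}$. A *planned point* is either $P_t$ with $t\ge1$, whose *source* is $t-1$, or $Y_{t,\sigma}$, whose source is $\pi(t)$.

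**Lemma 4.1.** *Let $Q$ be a planned point with source $r^*$, and let $i=j(r^*)$. Every probe $y=P_r+\nu s_{j(r)}d$ of a node $r\le r^*$ satisfies*

$$\|y-Q\|_\infty\ge\omega(s_i)\,s_i,$$

*unless $r=r^*$, $\nu=1$ and $y=Q$.*

*Proof.* Let $Q$ be $P_t$ or $Y_{t,\sigma}$, and let $j=j(t)$. Then $j(r)\le i\le j\le i+2$, and

$$s_j\ge\gamma s_j\ge\gamma s_i/4\ge\omega(s_i)s_i. \tag{4.1}$$

Let $\mu\in M$ be the last component of $d$. The last coordinate of $y$ belongs to $s_jW$, and that of $Q$ is $s_j\lambda(t)$. If they differ, then (3.1) and (4.1) give the bound. Assume therefore that

$$2^{j-j(r)}\big(\lambda(r)+\nu\mu\big)=\lambda(t). \tag{4.2}$$

Linear independence rules out $\mu=\pm1$.

*Case 1: $\mu=0$.* Then $d$ is zero or a coordinate direction. Equation (4.2) gives $j(r)=j$ and $\lambda(r)=\lambda(t)$. Hence $i=j$ and $Q=P_t$, and the distinct nodes $r$ and $t$ have the same phase and type. Coordinates 2 to 4 of $y-Q$ belong to $s_j(u(r)-u(t)+\mathbb Z^3)$, so (3.5) gives the bound.

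*Case 2: $d=d(t')$ or $d=d(t',\sigma')$.* Let $r'$ be $t'-1$ or $\pi(t')$, respectively. Then $\mu=\rho\lambda(t')-\lambda(r')$ with $\lambda(t')\ne\lambda(r')$.

Compare coefficients in (4.2). The coefficient of $\lambda(r')$ on the right is nonnegative. On the left it is negative unless $\nu=1$ and $\lambda(r)=\lambda(r')$. Consequently,

$$\nu=1,\qquad\lambda(r)=\lambda(r'),\qquad\lambda(t')=\lambda(t),\qquad\rho=2^{j(r)-j}.$$

The first coordinate of $y$ is thus $0$ for a step direction and $\sigma's_j$ for a decoy direction. If it differs from the first coordinate of $Q$, then $\|y-Q\|_\infty\ge s_j$ and (4.1) applies.

Otherwise, write $Q=P_{r^*}+s_id^*$, where $d^*$ is $d(t)$ or $d(t,\sigma)$. The directions $d$ and $d^*$ are of the same kind. Since $t'$ and $t$ have the same label, $d$ and $d^*$ agree in components 2 to 5, and $r'$ and $r^*$ have the same type. Since $r$ and $r'$ have the same label, $r$ has this type as well.

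The phases $j(r)$ and $i$ are therefore congruent modulo 3. Both lie in $\{j-2,j-1,j\}$, so $j(r)=i$. It follows that coordinates 2 to 4 of $y-Q$ equal $s_i(u(r)-u(r^*))$. If $r\ne r^*$, then (3.5) gives the bound. If $r=r^*$, then all six coordinates of $y$ and $Q$ agree. ∎

The next lemma builds a function that guides the poll from each incumbent to the next, by the usual device of disjoint bumps. For $x\in\mathbb R^6$, write $\bar x=(x_2,\dots,x_6)$. Let $T_t$ be the finite set of points $P_t+\Delta d\neq P_{t+1}$, where $\Delta$ is a frame size scheduled at node $t$ and $d\in\mathbb D$ has a zero first component.

**Lemma 4.2.** *For any positive numbers $b_0,b_1,\dots$, there is a $C^\infty$ function $\varphi:\mathbb R^5\to[0,1]$ with $\nabla\varphi(0)=0$ such that, for every node $t$,*

$$\varphi(\bar P_{t+1})<\varphi(\bar P_t)<b_t\qquad\text{and}\qquad\varphi(\bar y)>\varphi(\bar P_t)\ \text{ for all }y\in T_t .$$

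*Proof.* Let $B_t$ be the open $\ell_\infty$-ball of radius $s_{j(t)}^2/2$ around $\bar P_t$. By Lemma 4.1, two incumbents of phase $j$ are at distance at least $\omega(s_j)s_j\ge s_j^2$. The last coordinates of an incumbent of phase $j$ and one of a later phase differ by more than $s_j/4\ge s_j^2$. Hence the balls are disjoint. They accumulate only at the origin.

Let $\psi:\mathbb R^5\to[0,1]$ be smooth, with $\psi(0)=1$ and compact support in $(-1,1)^5$. Let $G(\bar x)=\exp(-\|\bar x\|_2^{-2})$, with $G(0)=0$. For numbers $c_t\in(0,1)$, set

$$\varphi(\bar x)=G(\bar x)\Big(1-\sum_t(1-c_t)\,\psi\big(2(\bar x-\bar P_t)/s_{j(t)}^2\big)\Big).$$

This function is smooth and positive away from the origin. On $B_t$ one has $\|\bar x\|_2\le3s_{j(t)}$, so each derivative of the second factor grows at most polynomially in $1/\|\bar x\|_2$. All derivatives of $\varphi$ therefore tend to zero at the origin. Thus $\varphi\in C^\infty$ and $\nabla\varphi(0)=0$.

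It remains to choose the $c_t$. Let $y\in T_t$. Its last coordinate lies in $s_{j(t)}W$, so $\bar y\ne0$. Also $\bar y\notin B_t$, because $\|y-P_t\|_\infty\ge s_{j(t)}$. Lemma 4.1 gives $\bar y\notin B_{t'}$ for all $t'>t$. Hence $\varphi(\bar y)$ is positive and depends only on $c_0,\dots,c_{t-1}$. Since $\varphi(\bar P_t)=c_tG(\bar P_t)$, choosing $c_0,c_1,\dots$ small enough in turn gives all the inequalities. ∎

The main result can now be stated.

**Theorem 4.3.** *For every admissible exclusion rule, there exist a function $f\in C^\infty(\mathbb R^6)$, a point $x^0\in\Omega=[0,1]^6$, and a finite ordered set $\mathbb D\supset\mathbb D_\oplus$ of $\ell_\infty$-normalized directions with the following property. ADS with the extreme barrier, no search, $\mathbb D^k=\mathbb D$ for all $k$, and either opportunistic or complete polling satisfies*

$$x^k\to0,\qquad\Delta^k\to0,\qquad\nabla f(0)=-e_1 .$$

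*In particular, its limit is not a KKT point. For all large $k$, the poll point $x^k+\Delta^ke_1$ is feasible, has the value $f(x^k)-\Delta^k$, and is discarded.*

*Proof.* Take $\mathbb D$ from Section 3.3, $x^0=P_0$, and $\varphi$ from Lemma 4.2 with $b_t=1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,s_{j_0+2}]$ and to 0 on $[\frac32s_{j_0+2},\infty)$. Define

$$f(x)=\varphi(\bar x)-\chi(x_6)\,x_1 .$$

Then $\nabla f(0)=-e_1$. Since $\Lambda\subset(\frac34,1)$, the factor $\chi(x_6)$ equals 0 at the incumbents of the first two phases and 1 at all later incumbents.

We show by induction that the run follows the schedule. Suppose that it does so before iteration $k$. Let $x^k=P_t$ and $j=j(t)$, so that $\Delta^k\ge s_j$.

Consider any iteration up to $k$ with center $P_r$ and frame size $s_{j(r)}$. Every point visited before it is a probe of an earlier node, or a probe of $r$ with $\nu\ge2$. Its exclusion size is at most $\omega(s_{j(r)})s_{j(r)}$. By Lemma 4.1, all planned points with source $r$ belong to the punctured space of that iteration. Decoy directions precede step directions, so all decoys whose source is an earlier node than $t$ have been evaluated and belong to $\mathcal C^k$.

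Now consider the poll points $P_t+\Delta^kd$ of iteration $k$.

1. If $d$ is a decoy direction, then one of its components 2 to 4 equals $-1$. The corresponding coordinate of $P_t$ is less than $s_j\le\Delta^k$, so the point is infeasible.
2. If $d=-e_1$, then the point is infeasible.
3. If $d=e_1$ and $j\le j_0+1$, then the point has the same value as $P_t$.
4. If $d=e_1$ and $j\ge j_0+2$, then $\Delta^k=\sigma s_j$ with $\sigma\in\{1,2,4\}$. Since $Y_{t,\sigma}\in\mathcal C^k$ and $\underline\delta_j\le\delta^k$, the point is discarded by (3.6).
5. Every other direction has a zero first component. The point then either belongs to $T_t$ and is worse than $P_t$, or equals $P_{t+1}$ and is better.

The point $P_{t+1}$ is a poll point exactly when $\Delta^k=s_j$, and it then lies in the punctured space. So iteration $k$ fails if $\Delta^k>s_j$ and succeeds at $P_{t+1}$ if $\Delta^k=s_j$. This completes the induction.

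The phases are finite, so $x^k\to0$ and $\Delta^k\to0$. The last assertion follows from item 4 and the definition of $f$. ∎

Theorem 4.3 is consistent with [4, Theorem 4.7], because $e_1$ is not hypertangent to the cube at the origin. It shows that hypertangency cannot be weakened to feasibility of the poll points. On the same problem and with the same directions, every refined point of a sufficient decrease method is a KKT point, by Lemma 2.1.

Replacing the barrier by a penalty gives a counterpart of problem (B) with fixed directions.

**Corollary 4.4.** *For every admissible exclusion rule, the instance of Theorem 4.3 produces the same iterates on an unconstrained problem whose objective $F\in C^\infty(\mathbb R^6)$ has bounded level sets and is strictly decreasing in $x_1$ near the origin.*

*Proof.* Let $\kappa\ge0$ be a smooth coercive sum of functions of one variable that vanishes exactly on $[-1,1]\times[0,1]^5$. Let $U_t$ be the finite set of poll points scheduled at node $t$ along decoy directions. By item 1 above, $\kappa>0$ on $U_t$. Apply Lemma 4.2 with $b_t=\frac12\min_{U_t}\kappa$.

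The first coordinates of the points of $\bigcup_tU_t$ are of the form $2^{-m}$ with $m\ge0$, and each value occurs for only finitely many points. There is therefore a bounded, smooth, odd, strictly increasing function $g$ with $g(y_1)<\kappa(y)/2$ on $\bigcup_tU_t$. Indeed, let $\theta(\xi)=e^{-1/\xi}$ for $\xi>0$ and $\theta(\xi)=0$ otherwise, and take

$$g(\xi)=\sum_{m\ge0}a_m\big(\theta(\xi-2^{-m})-\theta(-\xi-2^{-m})\big)$$

with $a_m>0$ decreasing fast enough. This works because $g(2^{-m})\le\sum_{m'>m}a_{m'}$.

Set $F(x)=\varphi(\bar x)-\chi(x_6)g(x_1)+\kappa(x)$. It has the stated properties, and $F(P_t)=\varphi(\bar P_t)$. For $y\in U_t$, one has $F(y)>\kappa(y)/2>F(P_t)$. Also $F(P_t-\Delta e_1)\ge F(P_t)$ for $\Delta>0$. These two inequalities replace items 1 and 2 in the preceding proof, and items 3 to 5 are unchanged. ∎

### 4.2 Two conditions that restore the KKT guarantee

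The construction uses irrational directions and infeasible decoys. The next theorem shows that the first ingredient cannot be avoided.

**Theorem 4.5.** *Consider (1.1) with $f\in C^1$. Let ADS use an admissible rule, no search, and a fixed finite set $\mathbb D\subset\mathbb Q^n$ containing $\mathbb D_\oplus$. Then some refined point is a KKT point.*

*Proof.* Let $N$ be a common denominator of the entries of $\mathbb D$, and let $\ell\ge0$ be an integer. As long as no frame size has been less than $2^{-\ell}$, all visited points and poll points belong to $x^0+(2^{-\ell}/N)\mathbb Z^n$. This set has finitely many points in $\Omega$, so only finitely many successes can occur during that time. Hence there is a first unsuccessful iteration $k_\ell$ with frame size $2^{-\ell}$, and no earlier frame size is smaller.

For large $\ell$, one has $\delta^{k_\ell}\le2^{-\ell}/N$. A poll point discarded at iteration $k_\ell$ then coincides with a visited point and cannot improve on $x^{k_\ell}$. Thus (2.1) holds with $\eta^{k_\ell}=0$, and Lemma 2.1 applies to any accumulation point of $\{x^{k_\ell}\}$. ∎

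The final theorem removes the second ingredient, with no arithmetic restriction on the trial points.

**Theorem 4.6.** *Consider (1.1) with $f\in C^1$. Let ADS use the standard rule, any search, and any finite sets $\mathbb D^k\supset\mathbb D_\oplus$. Build the punctured space from a subset of $\mathcal C^k\cap\Omega$ that contains the points accepted at all earlier successful iterations. Then $\Delta^k\to0$, and every refined point is a KKT point.*

*Proof.* The first claim follows the argument of [4, Lemma 4.1 and Theorem 4.2]. Fix $\epsilon>0$. The points accepted at successful iterations with $\Delta^k\ge\epsilon$ are pairwise separated by at least $\min\{\epsilon,\epsilon^2/\Delta^0\}$, so there are finitely many of them. After the last one, the frame size falls below $\epsilon$ and never again exceeds $2\epsilon$.

Let $L$ be a Lipschitz constant of $f$ on $\Omega$, and let $y$ be a feasible poll point of an unsuccessful iteration $k$. If $y$ is evaluated, then $f(y)\ge f(p^k)$. Otherwise, $y$ is within $\delta^k$ of a feasible visited point, whose value is at least $f(p^k)$. In both cases $f(y)\ge f(p^k)-L\delta^k$. Lemma 2.1 applies with $\eta^k=L\delta^k/\Delta^k\to0$. ∎

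## 5 Discussion

This work shows that the restriction to hypertangent directions in the analysis of ADS reflects a real limitation of the algorithm. A visited point gives information on nearby values of a smooth objective, but none on nearby values of the extreme barrier. No admissible reduction of the exclusion size removes this difficulty. By Theorems 4.3 and 4.5, adding finitely many directions to a coordinate poll can destroy its convergence to KKT points, which cannot happen under a sufficient decrease condition.

The examples are worst-case constructions. The set $\mathbb D$ is very large and depends on the exclusion rule, and nothing is claimed about the frequency of the phenomenon in computations. The stationarity result of [4] for refining directions that are dense in a nonempty hypertangent cone is not affected.

The remedy of Theorem 4.6 is simple to implement: infeasible points may stay in the cache, but should not puncture the space. An implementation that filters out bound violations before evaluation already behaves in this way on (1.1). The distinction matters when infeasibility is only discovered by calling the blackbox. The remedy has no effect on unconstrained problems, so the behavior in Corollary 4.4 remains when all feasible visited points are kept.

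It is not known whether the failure can occur with fixed directions and a single active bound. It is also open whether it can occur with rational directions when the frame size is updated by a factor such as $2/3$.
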